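# Removing the Subsampling Bias of Stochastic Gradient Langevin Dynamics Exactly: the Optimal Batch Size for Bounded Gradient Noise

Claude

*Autonomous unpublished manuscript*

The modified stochastic gradient Langevin dynamics (mSGLD) of Vollmer, Zygalakis and Teh adjusts the injected noise so that its bias agrees with that of the full-gradient Euler method to first order in the step size $h$. We determine the cost of exact agreement. Suppose that unbiased estimates of the drift in $\mathbb R^d$ are sub-Gaussian with known variance proxy $\sigma^2$, and lie in a set of known diameter $L\ge2\sigma$. We construct a transition with a random batch size whose law is exactly that of an Euler step. It uses at most $1+C(h\sigma^2+L\sqrt{hd})$ estimates on average, where $C$ is an absolute constant. This is optimal up to a constant factor among transitions that use fresh independent estimates and are exact for every such noise law. If $\sigma^2$ only bounds the covariance, then $h\sigma^2$ must be replaced by $hL^2/\log(L^2/\sigma^2)$. With at most $n$ estimates exactness is impossible, and the best one-step total variation error has order $h^{(n+1)/2}$ as $h\to0$. The discretisation bias of the Euler method itself is unchanged.

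## 1 Introduction

Expectations under a density $\pi$ on $\mathbb R^d$ can be estimated by simulating the Langevin diffusion with drift $f=\frac12\nabla\log\pi$. Its Euler discretisation is

$$\theta_{k+1}=\theta_k+hf(\theta_k)+\sqrt h\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I).\tag{1}$$

For a posterior based on $N$ observations, evaluating $f$ requires a pass through the data. Stochastic gradient Langevin dynamics (SGLD) [18] replaces $f$ by an average $\bar f$ of a few unbiased estimates $\hat f$. This adds a subsampling bias to the discretisation bias of (1).

Vollmer, Zygalakis and Teh [16] identified the leading term of the subsampling bias and cancelled it with the mSGLD,

$$\theta_{k+1}=\theta_k+h\bar f(\theta_k)+\sqrt h\Big(I-\frac h2\operatorname{Cov}\bar f(\theta_k)\Big)\xi_k.\tag{2}$$

They also showed that the remaining terms can make (2) worse than the SGLD when the batch is small. In this article we ask how far their idea can be taken. Can a subsampled transition have exactly the law of (1), and how large must its batch be?

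Later work has refined the correction while leaving an error. Matthews and Weare [14] give a kinetic version. Das, Nagaraj and Raj [5] bound the relative entropy between a covariance-corrected SGLD and (1). Ye, Wang, Lin and Kong [19] obtain a bias of second order using the batch covariance.

The closest result is that of Chen, Chewi, Daskalakis and Rakhlin [4], who sample general Gaussian tilts to high accuracy from stochastic gradients. Applied to one step of (1) with noise bounded by $L$, their method reaches total variation error $\delta$ with $O(1+hL^2\log(1/\delta))$ estimates. It rests on the Poisson coin of exact diffusion simulation [2], together with a clipping step. Without clipping the coin gives an exact step, at cost $O(1+hL^2d)$, as we recall in Section 3. Bernoulli factories are also used for exact Gaussian tilting in [1].

We work under the following assumption. The constants may depend on $\theta$, since each step is treated separately.

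**Assumption 1.1.** We can draw independent copies of an estimate $\hat f(\theta)$ with mean $f(\theta)$. For known constants $0<\sigma\le L/2$, its support has Euclidean diameter at most $L$, and

$$\mathbb E\exp\langle z,\hat f(\theta)-f(\theta)\rangle\le\exp(\sigma^2|z|^2/2)\qquad\text{for all }z\in\mathbb R^d.$$

By Hoeffding's lemma the restriction $\sigma\le L/2$ loses nothing. Note that $\sigma$ measures the noise in one direction, whereas $L$ bounds its norm. For isotropic noise one typically has $L\asymp\sigma\sqrt d$.

Let $n^\star$ be the smallest worst-case expected batch size of a transition that uses fresh estimates and reproduces (1) for every noise law allowed by Assumption 1.1. Our main result, proved in Theorems 4.1 and 5.1, is

$$\max\Big\{1,\ h\sigma^2,\ L\sqrt{hd/3}\Big\}\ \le\ n^\star\ \le\ 1+C\big(h\sigma^2+L\sqrt{hd}\big).\tag{3}$$

This holds for every $h>0$ and every $d$, with no smoothness or convexity of $\log\pi$. The resulting chain has the same law as (1), so every result on the bias or mean squared error of the Euler method applies to it. As $h\to0$, its cost tends to one estimate per step.

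The term $h\sigma^2$ is familiar from (2): the subsampling noise has to fit inside the injected noise. The term $L\sqrt{hd}$ is the square root of the $hL^2d$ in the cost of the exact Poisson coin. When $L\asymp\sigma\sqrt d$ and $h\sigma^2\ge1$, the bound (3) is also smaller than the cost $hL^2\log(1/\delta)$ of the approximate method, by a factor of order $\min\{d,\sqrt{h\sigma^2}\}\log(1/\delta)$.

The construction starts from an mSGLD with random weights, whose error is an explicit signed measure. We remove this error with Bernoulli factories. The correction itself needs exact Gaussian samples, but needs them so rarely that the construction can be applied recursively.

Section 2 formalises the problem and uses a toy model to find the limit of fixed batch sizes. Section 3 reviews the tools we need. The two sides of (3) are proved in Sections 4 and 5. Section 6 returns to the models of [16], and Section 7 concludes. Two calculations are deferred to the appendices.

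## 2 Setting and a One-dimensional Toy Model

### 2.1 Schemes and their Cost

Fix $\theta$ and rescale by setting

$$g=\sqrt h\,\hat f(\theta),\qquad \mu=\mathbb Eg,\qquad v=h\sigma^2,\qquad D=\sqrt h\,L.$$

Then $\theta+\sqrt h\,Y$ is an Euler step precisely when $Y\sim\mathcal N(\mu,I)$.

For $0<v\le D^2/4$, let $\mathcal P_d(v,D)$ be the set of laws on $\mathbb R^d$ whose support has diameter at most $D$ and which have variance proxy $v$. The latter means that $\mathbb Ee^{\langle z,g-\mu\rangle}\le e^{v|z|^2/2}$ for all $z$, and it implies $\operatorname{Cov}g\preceq vI$.

A *scheme* is a randomised algorithm that knows $d$, $v$ and $D$. It requests independent draws from an unknown $P\in\mathcal P_d(v,D)$, stops after an almost surely finite number $\tau$ of them, and returns a vector $Y$. It is *exact* if $Y\sim\mathcal N(\mu,I)$ for every such $P$. Its *cost* is $\sup_P\mathbb E_P\tau$. Arithmetic and sampling from known distributions are free.

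We write $n_d(v,D)$ for the infimum of the costs of exact schemes. Thus $n^\star=n_d(h\sigma^2,\sqrt hL)$. The letter $C$ denotes absolute constants, $\varphi$ is the standard Gaussian density, and $\|\cdot\|$ is the operator norm.

### 2.2 Fixed Batch Sizes

In the Gaussian toy model of [16], the estimate $\hat f$ is an affine function of one randomly chosen observation. Suppose that the observations take only two values. After translation we obtain the laws

$$P_s=\frac{1+s}2\,\delta_{\sqrt v}+\frac{1-s}2\,\delta_{-\sqrt v},\qquad s\in[-1,1],\tag{4}$$

with mean $s\sqrt v$. Placed on the first coordinate axis, they all belong to $\mathcal P_d(v,D)$, by Hoeffding's lemma. This family already rules out exactness with a bounded batch.

**Theorem 2.1.** *Let $n\ge1$. Let $\delta_n$ be the infimum, over schemes with $\tau\le n$, of the worst-case total variation distance between the law of $Y$ and $\mathcal N(\mu,I)$. Then $\delta_n>0$. If $D\le1$, then*

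$$c_nv^{(n+1)/2}\le\delta_n\le C_nD^{n+1},$$

*with positive constants depending only on $n$. In particular, for fixed $\sigma$ and $L$, we have $\delta_n\asymp h^{(n+1)/2}$ as $h\to0$.*

*Proof.* Consider a scheme with error $\delta$. The function $s\mapsto\mathbb E_{P_s}e^{iY_1}$ is a polynomial of degree at most $n$, and it is within $2\delta$ of $e^{is\sqrt v-1/2}$. Take the finite difference of order $n+1$ at $0$, with step $b\le1/(n+1)$. This annihilates the polynomial and gives

$$e^{-1/2}\,\big|2\sin(b\sqrt v/2)\big|^{n+1}\le2^{n+2}\delta .$$

A small $b>0$ shows that $\delta_n>0$. For $D\le1$, the choice $b=1/(n+1)$ gives the lower bound. The upper bound is proved in Appendix B. ∎

## 3 Review of Exact Simulation and Concentration Results

An *$\alpha$-coin* is a procedure that returns heads with probability $\alpha$, where $\alpha$ may be unknown. Products and known convex combinations of coins are again coins.

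Every call to a procedure below uses fresh randomness, and the decision to make the call precedes it. By Wald's identity, expected costs can therefore be bounded by multiplying expected numbers of calls by expected costs per call.

The simulation of other functions of a coin goes back to Keane and O'Brien [10]. Part (i) of the next lemma is Huber's theorem [8], with his slack parameter equal to $1/2$. Part (ii) combines it with the two-coin algorithm [7].

**Lemma 3.1.**

*(i) If $\kappa>1$ is known and $\kappa\alpha\le1/2$, then a $\kappa\alpha$-coin can be simulated with at most $19\kappa$ expected flips of an $\alpha$-coin.*

*(ii) If $\gamma>0$ and $\alpha\le\gamma/3$, then an $(\alpha/\gamma)$-coin can be simulated with at most $152/\gamma$ expected flips of an $\alpha$-coin and a $\gamma$-coin.*

*Proof of (ii).* Repeatedly choose one of the two coins uniformly and flip it, until heads appears. This takes at most $2/\gamma$ expected flips. The last coin is the $\alpha$-coin with probability $x=\alpha/(\alpha+\gamma)\le1/4$. By (i), at most $38$ expected repetitions of this experiment produce a $2x$-coin.

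Now choose $j\ge1$ with probability $2^{-j}$, and return heads if $j$ flips of the $2x$-coin all show heads. This has probability $\sum_{j\ge1}x^j=\alpha/\gamma$, and $\mathbb Ej=2$. ∎

The Poisson coin [2, 4] gives a first exact scheme, which will start our recursion.

**Lemma 3.2.** *There is an exact scheme of cost at most $1+15(D\sqrt d+D^2d)$.*

*Proof.* Suppose first that $D\sqrt d\le1$, and let $c$ be one draw from $P$. Propose $z$ from the density proportional to $\varphi(z)e^{D|z|}$. Take $J\sim\operatorname{Poisson}(2D|z|)$ further draws $g_i$, and accept $z$ with probability

$$\prod_{i=1}^J\Big(\frac12+\frac{\langle z,g_i-c\rangle}{2D|z|}\Big).$$

Each factor lies in $[0,1]$. Given $c$ and $z$, the product has mean $e^{\langle z,\mu-c\rangle-D|z|}$. Repeating until acceptance therefore gives $c+z\sim\mathcal N(\mu,I)$, conditionally on $c$.

The expected number of draws after $c$ is

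$$e^{-|\mu-c|^2/2}\,\mathbb E\big[2D|\xi|e^{D|\xi|}\big]\le2e^2D\sqrt d .$$

Here we used the Cauchy–Schwarz inequality and the Gaussian concentration bound $\mathbb Ee^{2D|\xi|}\le e^{2D\sqrt d+2D^2}\le e^4$.

In general, let $k=\lceil D^2d\rceil$. Apply this procedure $k$ times to $g/\sqrt k$, sharing the first draw, and divide the sum of the outputs by $\sqrt k$. The result has law $\mathcal N(\mu,I)$ and costs at most $1+2e^2D\sqrt{kd}$. ∎

We also use three standard inequalities. First, if a centred vector $W$ has variance proxy $s$, then $\mathbb Ee^{|W|^2/(4s)}=\mathbb Ee^{\langle\xi,W\rangle/\sqrt{2s}}\le2^{d/2}$. Hence

$$\mathbb P(|W|\ge\rho)\le2^{d/2}e^{-\rho^2/(4s)}.\tag{5}$$

Second, independent copies $H_1,\dots,H_j$ of a random symmetric matrix $H$ satisfy [15, Lemma 3.4]

$$\mathbb E\operatorname{tr}\exp(H_1+\dots+H_j)\le\operatorname{tr}\big[(\mathbb Ee^H)^j\big].\tag{6}$$

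Third, suppose that a scheme of finite cost is exact for both $P$ and $Q$. Wald's identity for the log-likelihood ratio [17] and the data processing inequality give

$$\tfrac12|\mu_P-\mu_Q|^2\le\mathbb E_P[\tau]\,\mathrm{KL}(P\,\|\,Q).\tag{7}$$

## 4 Lower Bounds on the Batch Size

Reductions from sampling to estimation appear in [3], and rare gradient outliers are used for lower bounds in [4, Proposition 4.1]. For an exact scheme, the outlier argument gives a pointwise inequality. This lets us choose the direction of the outlier separately for each output, which produces the factor $\sqrt d$.

**Theorem 4.1.** *Consider an exact scheme of finite cost for $\mathcal P_d(v,D)$. Let $P$ in this class have a variance proxy strictly smaller than $v$, and be supported within distance $\rho<D$ of its mean $\mu$. Then*

$$\mathbb E_P[\tau\mid Y]\ge(D-\rho)\,|Y-\mu|\qquad\text{almost surely}.\tag{8}$$

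*Moreover, $n_d(v,D)\ge\max\{1,\ v,\ D\sqrt{d/3}\}$.*

*Proof.* For a unit vector $e$, set

$$Q_\varepsilon=(1-\varepsilon)P+\varepsilon\,\delta_{\mu+(D-\rho)e}.$$

Its support has diameter at most $D$. Let $K_\varepsilon$ be its centred log-moment generating function. For $|z|\ge2D/v$ we have $K_\varepsilon(z)\le D|z|\le v|z|^2/2$. On the ball $|z|\le2D/v$, the Hessian of $K_\varepsilon$ converges uniformly to that of $K_0$, so $K_\varepsilon(z)\le K_0(z)+o(1)|z|^2$ there. Hence $Q_\varepsilon\in\mathcal P_d(v,D)$ for small $\varepsilon$.

Couple the runs under $P$ and $Q_\varepsilon$ by replacing each draw independently with probability $\varepsilon$. The runs agree if none of the first $\tau$ draws is replaced. For every Borel set $A$, therefore,

$$\mathbb P_{Q_\varepsilon}(Y\in A)\ge\mathbb E_P\big[(1-\varepsilon)^\tau;Y\in A\big]\ge\mathbb P_P(Y\in A)-\varepsilon\,\mathbb E_P[\tau;Y\in A].$$

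Under $Q_\varepsilon$ the output has law $\mathcal N(\mu+\varepsilon(D-\rho)e,I)$. Subtract $\mathbb P_P(Y\in A)$, divide by $\varepsilon$ and let $\varepsilon\to0$. This yields

$$\mathbb E_P[\tau;Y\in A]\ge-(D-\rho)\,\mathbb E_P\big[\langle e,Y-\mu\rangle;Y\in A\big].$$

Thus $\mathbb E_P[\tau\mid Y]\ge-(D-\rho)\langle e,Y-\mu\rangle$ almost surely. Taking the supremum over a countable dense set of unit vectors proves (8).

For $P=\delta_0$, Equation (8) gives $\mathbb E_P\tau\ge D\,\mathbb E|\xi|$. By Hölder's inequality,

$$\mathbb E|\xi|\ge\frac{(\mathbb E|\xi|^2)^{3/2}}{(\mathbb E|\xi|^4)^{1/2}}=\frac d{\sqrt{d+2}}\ge\sqrt{d/3}.$$

Next, apply (7) to the laws $P_0$ and $P_s$ in (4). We obtain $vs^2\le-\mathbb E_{P_0}[\tau]\log(1-s^2)$, and letting $s\to0$ gives $\mathbb E_{P_0}\tau\ge v$.

Finally, the measure $\mathbb P(\tau=0,\,Y\in\cdot)$ does not depend on $P$. It is dominated by $\mathcal N(\mu,I)$ for every $\mu$, so it vanishes. Hence $\tau\ge1$. ∎

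**Remark 4.2.** By (8), the batch size of an exact scheme of finite cost cannot be independent of its output. A large Gaussian increment requires more gradients.

## 5 An Exact Modified SGLD

**Theorem 5.1.** *For all $d\ge1$ and $0<v\le D^2/4$, there is an exact scheme for $\mathcal P_d(v,D)$ of cost at most $1+C(v+D\sqrt d)$.*

Lemma 3.2 covers the case $D\sqrt d\le1$. We therefore assume that $D\sqrt d\ge1$, and put $w=v+D\sqrt d$.

Suppose that an exact scheme for $\mathcal P_d(4v,2D)$ of cost $B$ is available. Applying it to $2g$ and halving the output produces

$$Z\sim\mathcal N(\mu,I/4).$$

We refer to this as a *slow call*. One slow call suffices to sample $\mathcal N(x+t\mu,\Sigma)$ for any known $x$, $t\in[0,1]$ and $\Sigma\succeq I/4$. Our aim is an exact scheme for $\mathcal P_d(v,D)$ of cost at most $Cw+B/8$.

### 5.1 Incorporating a Single Gradient

For a bounded measurable test function $\psi$ and a positive definite matrix $\Sigma$, write

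$$\Psi(y,\Sigma)=\mathbb E\,\psi(y+\Sigma^{1/2}\xi).$$

Gradients of $\Psi$ are taken in $y$. Formally, a product of a Poisson$(\lambda)$ number of independent operators $1+u\cdot\nabla$ has mean $\exp(\lambda\,\mathbb Eu\cdot\nabla)$, which is a translation. We therefore want to realise $1+u\cdot\nabla$ as a random change of the mean and covariance.

Let $S$ have the generalised inverse Gaussian density

$$\frac4{\sqrt{2\pi}}\;t^{-5/2}\exp\Big(1-\frac2t-\frac t8\Big),\qquad t>0.\tag{9}$$

A gamma integral gives $\mathbb Ee^{S/8}=e/2$.

**Lemma 5.2.** *For every $T\ge1$ there is an explicit signed measure $\Delta_T$ on $\mathbb R$ with the following properties. Its positive and negative parts $\Delta_T^\pm$ each have mass at most $2e^{-T/8}$. If $\tilde S=\min(S,T)$ and $\Sigma\succ Tuu^\top$, then*

$$\begin{aligned}(1+u\cdot\nabla)\Psi(y,\Sigma)={}&\mathbb E\,\Psi\big(y+(2-\tilde S/2)u,\ \Sigma-\tilde Suu^\top\big)\\&+\int\Psi\big(y+xu,\ \Sigma-Tuu^\top\big)\,\Delta_T(dx).\end{aligned}\tag{10}$$

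The proof, in Appendix A, stops a Brownian motion on a sloping line and differentiates in its starting point. The error is exponentially small in $T$, although the covariance used is on average only a constant multiple of $uu^\top$.

### 5.2 A Signed Representation of the Gaussian Law

By sampling a sub-probability measure $\nu$, we mean returning a point in $A$ with probability $\nu(A)$ for every Borel set $A$, and otherwise returning nothing.

**Lemma 5.3.** *Let $a\ge1$ and $\eta=e^{-ad}$. There are three procedures which, for every $P\in\mathcal P_d(v,D)$, sample a probability measure $\nu_0$ and sub-probability measures $\nu_+$ and $\nu_-$ satisfying*

$$\mathcal N(\mu,\tfrac34I)=\nu_0+\eta(\nu_+-\nu_-).\tag{11}$$

*Their expected costs are at most $C_aw+\eta B$ for $\nu_0$, and $C_aw+B$ for $\nu_\pm$. Here $C_a$ depends only on $a$.*

*Proof.* Let $\lambda$ be a multiple of $w$, with a factor depending only on $a$, large enough that $\lambda\ge\max\{128v,2D\}$ and

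$$24d\,e^{-\lambda^2/(64D^2)}+2^{d/2}e^{-\lambda^2/(128D^2)}\le\eta.\tag{12}$$

This is possible because $w^2/D^2\ge d$.

*Construction.* Let $c$ be the mean of $\lceil\lambda\rceil$ draws. At each point $t_i$ of a Poisson process of rate $\lambda$ on $[0,1]$, take a fresh draw $g_i$ and an independent copy $S_i$ of $S$. Set

$$u_i=\frac{g_i-c}\lambda,\qquad T_i=\frac1{4|u_i|^2},\qquad\tilde S_i=\min(S_i,T_i).$$

Points with $u_i=0$ are ignored. Since $c$ lies in the convex hull of the support, we have $|g_i-c|\le D$. Thus $T_i\ge\lambda^2/(4D^2)\ge1$. Define

$$X_t=tc+\sum_{t_i\le t}\Big(2-\frac{\tilde S_i}2\Big)u_i,\qquad\Sigma_t=\frac34I-\sum_{t_i\le t}\tilde S_iu_iu_i^\top,\qquad M_t=\sum_{t_i\le t}(1+S_i)u_iu_i^\top.$$

Let $\zeta$ be the first time at which $\|M_t\|>1/4$, or $1$ if there is no such time. Then $\Sigma_t\succeq I/2$ for $t<\zeta$. Also $\Sigma_\zeta\succeq I/4$, because $T_i|u_i|^2=1/4$.

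Let $\nu_0$ be the law of a draw from

$$\mathcal N\big(X_\zeta+(1-\zeta)\mu,\ \Sigma_\zeta\big).$$

This requires one slow call if $\zeta<1$, and none otherwise.

*Cost.* By (5) and $v\le D^2/4$,

$$\mathbb P\big(|c-\mu|^2>\lambda/128\big)\le2^{d/2}e^{-\lambda^2/(128D^2)}.$$

Condition on a value of $c$ outside this event. Put $x=(g-c)/D$ and $H=(1+S)xx^\top/8$. Since $|x|\le1$, convexity gives $e^H\preceq I+(e^{(1+S)/8}-1)xx^\top$. We have $\mathbb Ee^{(1+S)/8}<2$, and so

$$\mathbb Ee^H\preceq\Big(1+\frac{v+|c-\mu|^2}{D^2}\Big)I\preceq\Big(1+\frac\lambda{64D^2}\Big)I.$$

Apply (6) and average over the Poisson number of terms. This gives

$$\mathbb E\operatorname{tr}\exp\Big(\frac{\lambda^2M_1}{8D^2}\Big)\le d\,e^{\lambda^2/(64D^2)}.$$

By Markov's inequality, $\|M_1\|>1/4$ has conditional probability at most $d\,e^{-\lambda^2/(64D^2)}$. Equation (12) now gives $\mathbb P(\zeta<1)\le\eta$. The cost of $\nu_0$ is thus at most $2\lambda+1+\eta B$.

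*Identity.* Put $V_t=\Psi(X_t+(1-t)\mu,\Sigma_t)$ for $t\le\zeta$. Both $\Psi$ and its gradient are bounded along this process. Between jumps, $V_t$ has derivative $(c-\mu)\cdot\nabla\Psi$.

At a jump, average over $S_i$. By (10), the mean increment is $u_i\cdot\nabla\Psi$ minus the integral against $\Delta_{T_i}$. The event $\{t\le\zeta\}$ depends only on jumps before $t$, and $\lambda\,\mathbb E[u_i\mid c]=\mu-c$. By the compensation formula for Poisson processes, the terms $u_i\cdot\nabla\Psi$ therefore cancel the continuous part in expectation. We are left with

$$V_0=\mathbb EV_\zeta+\mathbb E\sum_{t_i\le\zeta}\int\Psi\big(X_{t_i-}+(1-t_i)\mu+xu_i,\ \Sigma_{t_i-}-T_iu_iu_i^\top\big)\,\Delta_{T_i}(dx).\tag{13}$$

On every realisation, $\sum_{t_i\le\zeta}|u_i|^2\le\operatorname{tr}M_{\zeta-}+1/4\le d/2$. Using $2e^{-T/8}\le12\,T^{-1}e^{-T/16}$, we obtain the deterministic bound

$$\sum_{t_i\le\zeta}\Delta^\pm_{T_i}(\mathbb R)\le48\,e^{-\lambda^2/(64D^2)}\sum_{t_i\le\zeta}|u_i|^2\le\eta.$$

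We can thus define $\nu_\pm$ by the following procedure. Run the process, and select a pair $(i,x)$ with $t_i\le\zeta$ according to the sub-probability measure $\Delta^\pm_{T_i}(dx)/\eta$. If a pair is selected, sample the corresponding Gaussian law in (13). Its covariance is at least $I/4$, so one slow call suffices. With these definitions, Equation (13) is Equation (11) integrated against $\psi$. ∎

Let $q_0$ and $q_\pm$ be the densities of $\nu_0$ and $\nu_\pm$ convolved with $\mathcal N(0,I/4)$. Let $p_j$ be the density of $\mathcal N(\mu,jI)$, for $j=1,2$. Then

$$p_1=q_0+\eta(q_+-q_-).\tag{14}$$

**Remark 5.4.** When $\zeta=1$, the draw from $q_0$ has the form

$$c+\sum_i\Big(2-\frac{\tilde S_i}2\Big)u_i+\Big(I-\sum_i\tilde S_iu_iu_i^\top\Big)^{1/2}\xi.$$

This is an update of the same type as (2), with random weights shared between the gradient estimate and the covariance correction.

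### 5.3 Removing the Remainder

We use the classical device of splitting a density into a cheap part and a residual [6]. The difficulty lies in subtracting $q_-$ far from the unknown $\mu$, where $p_1$ is very small. We control this region by testing each candidate against fresh draws.

**Lemma 5.5.** *There is an exact scheme for $\mathcal P_d(v,D)$ of cost at most $Cw+B/8$.*

*Proof.* We first fix the constants. Put $\kappa=126\,(16/7)^{d/2}$. Choose $R^2=bd$, with $b$ an absolute constant so large that

$$19\kappa\,2^{d/2}e^{-R^2/16}\le1\qquad\text{for all }d\ge1.\tag{15}$$

Put $\Lambda=6\cdot3^{d/2}e^{R^2}$ and $\beta=63\cdot3^{d/2}\Lambda\eta$. Since $\Lambda\le e^{Cd}$, we can take an absolute constant $a$ in Lemma 5.3 so large that

$$51\beta\Lambda\le1\qquad\text{for all }d\ge1.\tag{16}$$

In particular, $63\eta\le\beta\le1$.

*Coins.* Fix $y$ and write $\rho=|y-\mu|$. A *test* takes $\lceil4v\rceil$ fresh draws, and fails if their mean is further than $R$ from $y$. Let $F(y)$ be its failure probability. Then $A(y)=1-F(y)^2$ is the probability that two independent tests do not both fail.

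The mean in a test has variance proxy $1/4$. By (5) and $A\le2(1-F)$,

$$F(y)\le2^{d/2}e^{-(R-\rho)_+^2},\qquad A(y)\le2\cdot2^{d/2}e^{-(\rho-R)_+^2}.\tag{17}$$

One slow call provides a coin with either of the probabilities

$$G_1(y)=\mathbb Ee^{-2|y-Z|^2/3}=(3/4)^{d/2}e^{-\rho^2/2},\qquad G_2(y)=\mathbb Ee^{-2|y-Z|^2/7}=(7/8)^{d/2}e^{-\rho^2/4}.$$

One call to the sampler for $\nu_-$ provides a coin with probability $G_-(y)=\int e^{-2|y-x|^2}\nu_-(dx)$. Comparing Gaussian normalising constants, we find

$$\frac{q_-}{p_1}=3^{d/2}\,\frac{G_-}{G_1},\qquad\frac{p_1}{p_2}=(16/7)^{d/2}\,G_2.\tag{18}$$

We need three bounds:

$$A\le\frac{\Lambda G_1}3,\qquad FG_2\le2^{d/2}e^{-R^2/16},\qquad\int Fp_2\le2^{d/2}e^{-R^2/16}.\tag{19}$$

The first follows from (17) and $\rho^2/2\le R^2+(\rho-R)_+^2$. The second follows by treating $\rho\le R/2$ and $\rho>R/2$ separately. For the third, apply (5) to the difference between a draw from $p_2$ and an independent test mean, which has variance proxy $9/4$.

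*The scheme.*

1. With probability $63/64$, draw $y\sim q_0$ and flip two $A(y)$-coins. If both show heads, return $y$.
2. If nothing has been returned, repeat independent trials until a point is kept, and return that point. Each trial performs one of the following moves, chosen uniformly.
   - (a) Draw $y\sim p_1$, and keep it with probability $1-63\eta A(y)^2q_-(y)/p_1(y)$.
   - (b) Sample $q_+$. If this returns a point $y$, keep it with probability $63\eta A(y)^2$.
   - (c) Draw $y\sim p_2$, and keep it with probability $63(1-A(y)^2)\,p_1(y)/p_2(y)$.

*Implementation of the moves.* We show that each expression above is the probability of a coin we can simulate. Move (b) is immediate, and costs at most $Cw+B$.

By (18), the probability of discarding $y$ in move (a) is

$$\beta\cdot A\cdot\frac{AG_-/\Lambda}{G_1}.$$

The first bound in (19) allows us to apply Lemma 3.1(ii) to the last factor. Flip the three factors from left to right, stopping at the first tails. For every $y$, the expected number of flips made inside Lemma 3.1(ii) is at most

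$$\beta A\cdot\frac{152}{G_1}\le51\beta\Lambda\le1.$$

Each such flip costs at most $Cw+B$. Including the slow call for $y$, move (a) costs at most $Cw+2B$.

For move (c), note that $1-A^2=F^2(1+A)$. By (18), the probability of keeping $y$ is

$$F\cdot\Big[\kappa\cdot FG_2\,\frac{1+A}2\Big].$$

The bracket is at most $1/2$ by (15) and (19), so Lemma 3.1(i) applies. Simulate the bracket only if the first $F$-coin shows heads. Averaged over $y$, the expected number of flips inside the bracket is at most $19\kappa\int Fp_2\le1$. Each flip needs at most three tests and one slow call. Hence move (c) also costs at most $Cw+2B$.

*Exactness.* Step 1 returns the sub-probability density $\frac{63}{64}A^2q_0$. By (14), a single trial keeps a point with sub-probability density

$$\frac13\Big[p_1+63\eta A^2(q_+-q_-)+63(1-A^2)p_1\Big]=\frac{64}3\Big[p_1-\frac{63}{64}A^2q_0\Big].$$

Let $m\ge1/64$ be the integral of the last bracket. Step 2 is entered with probability $m$, and its output density is that bracket divided by $m$. The contributions of the two steps add up to $p_1$.

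*Cost.* A trial succeeds with probability $64m/3$. The unconditional expected number of trials is therefore $3/64$. The total cost is at most

$$Cw+\eta B+\frac3{64}(Cw+2B)\le C'w+\frac B8,$$

since $\eta\le1/32$. ∎

*Proof of Theorem 5.1.* Let $j=\lceil\log_2(D^2d)\rceil$. Lemma 3.2 gives an exact scheme for $\mathcal P_d(4^jv,2^jD)$ of cost at most $31\cdot4^jD^2d$. Apply Lemma 5.5 $j$ times. We obtain an exact scheme for $\mathcal P_d(v,D)$ of cost at most

$$C\sum_{i<j}8^{-i}\big(4^iv+2^iD\sqrt d\big)+31\cdot2^{-j}D^2d\le2Cw+31.$$

Since $w\ge1$, the theorem follows. ∎

### 5.4 The Cost under a Covariance Bound

The correction (2) involves only the covariance of the noise. For exactness, however, a covariance bound cannot take the place of the variance proxy.

**Theorem 5.6.** *Let $0<v\le D^2/4$. Consider schemes that are exact for all laws on $\mathbb R^d$ with support of diameter at most $D$ and covariance at most $vI$. Their optimal cost is, up to absolute constant factors,*

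$$1+D\sqrt d+\frac{D^2}{\log(D^2/v)}.$$

*Proof.* Put $\ell=\log(D^2/v)$. For such a law, the centred log-moment generating function is bounded both by $\frac12v|z|^2e^{D|z|}$ and by $D|z|$. Use the first bound when $D|z|\le\ell/2$, and the second otherwise. This shows that $4D^2/\ell$ is a variance proxy. So is $D^2/4$, and Theorem 5.1 gives the upper bound.

The class contains $\mathcal P_d(v,D)$, so Theorem 4.1 supplies the first two terms of the lower bound. For the third, take $\varepsilon=v/D^2\le1/4$ and a unit vector $e$. Apply (7) to $P=\delta_0$ and $Q=\varepsilon\delta_0+(1-\varepsilon)\delta_{De}$. Here $\mathrm{KL}(P\|Q)=\ell$, and so $\mathbb E_P\tau\ge9D^2/(32\ell)$. ∎

## 6 The Gaussian Toy Model and Logistic Regression

In the toy model of [16], with sampling with replacement,

$$\hat f(\theta)=-A\theta+\frac{NX_i}{2\sigma_x^2},\qquad A=\frac12\Big(\frac1{\sigma_\theta^2}+\frac N{\sigma_x^2}\Big),$$

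where $i$ is a uniform index. The step size is written as $h=r/A$ with $0<r<1$. Suppose that we know a variance proxy $s_X^2$ for the empirical law of the data, and a bound $R_X$ on its range. Theorem 5.1 reproduces the Euler chain at an expected cost per step of at most

$$1+C\Big(rN\,\frac{s_X^2}{\sigma_x^2}+\sqrt{rN}\,\frac{R_X}{\sigma_x}\Big).$$

The stationary variance is $1/(2A-A^2h)$, with no subsampling term of any order.

The numerical optimisation in [16, Section 6.1] indicated that, at high accuracy, the SGLD needs the full data set while the mSGLD keeps a constant advantage over the Euler method. High accuracy corresponds to $r\to0$. For a fixed data set, the exact scheme then has the same mean squared error as the Euler method, and saves a factor tending to $N$ in gradient evaluations.

For logistic regression with covariates $x_i\in\mathbb R^d$, the random part of $\hat f(\theta)$ is $Nx_i/2$ multiplied by a scalar in $[-1,1]$. Suppose that, for a known constant $s$,

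$$\max_i|x_i|\le s\sqrt d,\qquad\sup_{|e|=1}\frac1N\sum_{i=1}^Ne^{\langle e,x_i\rangle^2/s^2}\le2.$$

Both conditions survive multiplication by these scalars. By the standard equivalence of sub-Gaussian conditions, Assumption 1.1 holds uniformly in $\theta$, with $L=Ns\sqrt d$ and $\sigma\le CNs$. For $h=r/N$, an exact Euler step therefore costs at most

$$1+C\big(s^2rN+sd\sqrt{rN}\big).$$

The corresponding bound from Lemma 3.2 is $O(1+s^2d^2rN)$.

## 7 Conclusion

Under Assumption 1.1, the subsampling bias of the SGLD can be removed completely, and the optimal expected batch size has order $1+h\sigma^2+L\sqrt{hd}$. The batch size must be unbounded and must depend on the Gaussian increment being produced. With at most $n$ gradients, the one-step total variation error cannot be improved beyond order $h^{(n+1)/2}$.

The results have three limitations.

- The lower bounds concern one step based on fresh independent estimates. They do not cover methods that reuse gradients between steps, or that exploit a finite labelled data set, for instance by reading all of it.
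- The scheme needs valid bounds $\sigma$ and $L$, and only gradient evaluations are counted.
- The constant in Theorem 5.1 is large. We do not know whether the coefficient of $h\sigma^2$ can be brought down to the value $1$ in the lower bound.

## Appendix A: Proof of Lemma 5.2

Let $U(x,t)=\Psi(y+xu,\Sigma-tuu^\top)$, and let $W$ be a standard Brownian motion on $\mathbb R$. Gaussian covariances add under convolution, so $U(x+W_t,t)$ is a bounded martingale on $[0,T]$.

Stop $x+W_t$ when it meets the line $2-t/2$. Write $a=2-x>0$ for its initial distance from the line. The hitting time is almost surely finite, with density [9, Section 3.5.C]

$$m_a(t)=\frac a{\sqrt{2\pi t^3}}\exp\Big(-\frac{(a-t/2)^2}{2t}\Big).$$

Let $\varphi_T$ be the $\mathcal N(0,T)$ density. By the crossing probability of a Brownian bridge, paths that have not met the line by time $T$ end at distance $b>0$ below it with density

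$$k_a(b)=\varphi_T(b-a+T/2)\,\big(1-e^{-2ab/T}\big).$$

Optional stopping gives

$$U(x,0)=\int_0^TU(2-t/2,t)\,m_a(t)\,dt+\int_0^\infty U(2-T/2-b,T)\,k_a(b)\,db.$$

Apply $1+\partial_x=1-\partial_a$ at $a=2$. Differentiation under the integrals is justified by the boundedness of $U$ and the exponential decay of the kernels. We find

$$(1-\partial_a)m_a(t)\big|_{a=2}=\frac2t\,m_2(t),$$

which is the function (9). It integrates to one because every $m_a$ does. Writing $K(b)=(1-\partial_a)k_a(b)|_{a=2}$, we have

$$U(0,0)+\partial_xU(0,0)=\mathbb E\big[U(2-S/2,S);S<T\big]+\int_0^\infty U(2-T/2-b,T)\,K(b)\,db.$$

Define $\Delta_T$ as the image of $K(b)\,db$ under $b\mapsto2-T/2-b$, minus $\mathbb P(S\ge T)\,\delta_{2-T/2}$. Then (10) holds.

Taking $\psi=1$ shows that $\Delta_T$ has total mass zero. Each of its two parts therefore has mass $\mathbb P(S\ge T)+\int K_-$, where $K_-$ is the negative part of $K$. Now

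$$\partial_a\log k_a(b)=\frac{b-a}T+\frac12+\frac{2b/T}{e^{2ab/T}-1}\le\frac{b-a}T+\frac12+\frac1a,$$

so $K(b)\ge k_2(b)(2-b)/T$. Consequently,

$$\int K_-\le\int_0^\infty\frac zT\,\varphi_T(z+T/2)\,dz\le\frac{e^{-T/8}}{\sqrt{2\pi T}}.$$

Markov's inequality gives $\mathbb P(S\ge T)\le(e/2)e^{-T/8}$. For $T\ge1$, the sum of these two bounds is at most $2e^{-T/8}$. ∎

## Appendix B: The Upper Bound in Theorem 2.1

We construct a signed density and sample its positive part. Lou, Bresler and Pananjady [13] use this device for reductions between location models. The series below is an average of U-statistics in the sense of Hoeffding [11].

Given draws $g_1,\dots,g_n$ and a point $a\in\mathbb R^d$, define

$$U_k(a)=\binom nk^{-1}\sum_{|J|=k}\ \prod_{i\in J}\big((a-g_i)\cdot\nabla\big),\qquad q_a=\sum_{k=0}^n\frac1{k!}\,U_k(a)\,\varphi(\cdot-a).$$

Each $q_a$ has integral one. By independence, $\mathbb Eq_\mu=\varphi(\cdot-\mu)$. The scheme samples the normalised positive part of $q_{g_1}$.

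The derivative of $U_k(a)$ with respect to $a$ in direction $b$ is $kU_{k-1}(a)(b\cdot\nabla)$. The corresponding derivative of $q_a$ therefore telescopes to

$$-\frac1{n!}\,U_n(a)\,(b\cdot\nabla)\,\varphi(\cdot-a).$$

For any vectors $x_1,\dots,x_k$, the function $\prod_i(x_i\cdot\nabla)\varphi$ is $\varphi$ times a Hermite polynomial. The norm of this polynomial in $L^2(\varphi)$ is at most $\sqrt{k!}\prod_i|x_i|$. On the segment from $\mu$ to $g_1$, all the vectors involved have length at most $D$. Integrating along this segment gives

$$\|q_{g_1}-q_\mu\|_{L^1}\le\frac{\sqrt{(n+1)!}}{n!}\,D^{n+1}.$$

Next, write $q_{g_1}(g_1+z)=(1+Q(z))\varphi(z)$. The polynomial $Q$ has degree at most $n$, and $\|Q\|_{L^2(\varphi)}\le CD$ when $D\le1$. By Gaussian hypercontractivity [12, Theorem 5.10], the negative part of $q_{g_1}$ has mass

$$\mathbb E(1+Q(\xi))_-\le\mathbb E|Q(\xi)|^{n+1}\le C_nD^{n+1}.$$

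Passing to the normalised positive part changes $q_{g_1}$ in $L^1$ by twice this mass. Averaging over the draws completes the proof. ∎
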